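# Higher Eigenvalues, Seeded Forests, and Graph Partitioning in Time Subexponential in the Threshold Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\lambda=\min\{1,\lambda_{r+1}\}$, where $\lambda_{r+1}$ is the $(r+1)$'th smallest eigenvalue of the normalized Laplacian. Guruswami and Sinop approximate Minimum Bisection, Small Set Expansion, Unique Games and related problems within a factor $O(1/\lambda)$, in time exponential in $r$. We show that this exponent can be reduced, or removed, at a logarithmic price.

For every $c\ge1$ we obtain ratio $O(c/\lambda)$ in time $2^{(\lambda/2)^c r}\,n^{O(1)}$, and size constraints are met exactly. For Unique Games on $k$ labels the base $2$ becomes $k$. Thus ratio $O(1/\lambda)$ needs only a $\lambda^{C}$ fraction of the earlier exponent, for any constant $C$, and ratio $O(\log(2r)/\lambda)$ is attainable in polynomial time for all $r$. For Uniform Sparsest Cut, Edge Expansion, Normalized Cut and Conductance, the ratio improves to $O(\sqrt{c/\lambda})$ in the same time.

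The main tool approximates the objective by a mixture of quadratic forms, each of which is supported on a forest once $(\lambda/2)^c r$ seed vertices are labeled. We prove that the quality $O(c/\lambda)$ of this decomposition is optimal for all $c$ and $\lambda$.

## 1 Introduction

Two guarantees of quite different kinds are known for Minimum Bisection. Räcke [Räc08] replaces the graph by a distribution over trees, and obtains ratio $O(\log n)$ in polynomial time. Guruswami and Sinop [GS11] round the Lasserre hierarchy. They obtain ratio $(1+\varepsilon)/\lambda$ in time $n^{O(r/\varepsilon^2)}$, where $\lambda=\min\{1,\lambda_{r+1}\}$, with an imbalance of about $\sqrt n$ vertices. Their running time was later reduced to $2^{O(r)}n^{O(1)}$ for fixed $\varepsilon$ [GS12a].

These results leave a large gap. The spectral algorithm is polynomial only for $r=O(\log n)$. A graph with $\log^2 n$ small eigenvalues is already out of its polynomial-time reach, although that graph is far from a worst case.

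In this work we prove a trade-off between time and ratio that has both results as special cases, up to constant factors. For every $c\ge1$, it gives ratio $O(c/\lambda)$ by enumerating the labels of only
$$t\triangleq(\lambda/2)^c\,r$$
vertices. The output has exactly the required size.

**Perspective.** The rounding of [GS11] pays for each small eigenvalue with at least one seed vertex. Our proof shows that most of these seeds are unnecessary. After $t$ seeds have been used, the remaining small eigenvalues only create a bounded number of local clusters, and a forest can represent those clusters.

### 1.1 Summary of results

Fix $1\le r<n$, $0<\lambda\le\min\{1,\lambda_{r+1}\}$ and $c\ge1$, and let $t$ be as above. All implied constants are absolute. We write "poly" for a polynomial in the input length. The algorithms are randomized.

**Graph partitioning.** The following guarantees take time $2^t\,\mathrm{poly}$.

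- MINIMUM BISECTION: ratio $O(c/\lambda)$, with sides of exactly the prescribed sizes.
- SMALL SET EXPANSION: ratio $O(c/\lambda)$. The volume is exact for polynomially bounded weights, and within a factor $1\pm\varepsilon$ for arbitrary weights.
- MINIMUM UNCUT, with or without a size constraint: ratio $O(c/\lambda)$. As in [GS11], one may use $2-\lambda_{n-r}$ in place of $\lambda_{r+1}$.
- UNIFORM SPARSEST CUT, EDGE EXPANSION, NORMALIZED CUT and CONDUCTANCE: ratio $O(\sqrt{c/\lambda})$.

In the first three items, any vertices may be fixed to either side in advance.

**Unique Games.** With $k$ labels, we approximate the minimum weight of violated constraints within $O(c/\lambda)$ in time $k^t\,\mathrm{poly}$.

The table shows what the trade-off gives for Minimum Bisection.

| | Ratio | Time | Imbalance |
|---|---|---|---|
| [GS11, GS12a], fixed $\varepsilon$ | $(1+\varepsilon)/\lambda$ | $2^{O(r)}\,\mathrm{poly}$ | $O(\sqrt n)$ |
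| [Räc08] | $O(\log n)$ | poly | none |
| This paper, any constant $c$ | $O(1/\lambda)$ | $2^{(\lambda/2)^c r}\,\mathrm{poly}$ | none |
| This paper, no seeds | $O\Big(\frac1\lambda+\frac{\log r}{\lambda\log(2/\lambda)}\Big)$ | poly | none |

For constant $\lambda$, the last row gives $O(\log\log n)$ when $r$ is polylogarithmic, and $o(\log n)$ whenever $r=n^{o(1)}$. For the four ratio objectives, suppose $\lambda$ is below an absolute constant. A suitable $c=\Theta(1/\lambda)$ then gives ratio at most $1/\lambda$, with no hidden constant, in time $2^{\lambda^{\Omega(1/\lambda)}r}\,\mathrm{poly}$.

**Remark 1** (Scope). Our constants are large, so we do not supersede the approximation scheme of [GS11] for $\lambda$ close to $1$. Our lower bound concerns the decomposition, and is not a hardness result. □

**Remark 2** (General PSD objectives). The trade-off cannot extend to all the quadratic programs of [GS11] unless $\mathsf{NP}=\mathsf{RP}$. For an instance of positive 1-in-3 SAT, sum $(x_u(1)+x_v(1)-x_w(2))^2$ over the clauses $\{u,v,w\}$. The minimum is zero exactly when the instance is satisfiable. The largest normalized eigenvalue is at least $1$, so $\lambda=1$ and $c=\log_2(2n)$ would decide this in polynomial time. □

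### 1.2 Our Techniques

We use only a basic semidefinite program (SDP) with triangle inequalities. Give each vertex a mass equal to its diagonal entry in the projection onto the first $r$ eigenvectors. The total mass is $r$, and it replaces the number of points in the usual analysis of tree embeddings.

Given an SDP solution, we assign two radii $\rho_u\le\delta_u$ to each vertex $u$. They split the distance scales into three ranges.

- Above $\delta_u$, a linear function of the seeds predicts the label of $u$. A rescaling of the vectors ensures that a ball of radius $\delta_u/2$ has mass $O(r/t)$.
- Between $\rho_u$ and $\delta_u$, we use random partitions. Their cost depends on $r/t$ and $\lambda$, and not on $n$.
- Below $\rho_u$, we charge $\rho_u$ to every edge at $u$.

The central step bounds the total of these last charges by $O(c/\lambda)$ times the SDP value. To do this we apply the eigenvalue bound to Gaussian kernel features of the SDP vectors. A packing lemma for these features lets the exponent fall by a factor $\lambda/2$, rather than $1/2$, for each unit of $c$.

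### 1.3 Related work

Barak, Raghavendra and Steurer [BRS11] obtained spectral guarantees for 2-CSPs independently of [GS11]. Anderson, Hopkins, Rajaraman and Steurer [AHRS25] give faster additive approximations. Both have running time exponential in the threshold rank. Gupta and Talwar [GT06] give ratio $O(\log n)$ for minimum Unique Games.

More is known for sparsest cut. Guruswami and Sinop [GS13] achieve a constant ratio in time $2^{O(r)}\mathrm{poly}$ when $\lambda_r$ exceeds a constant multiple of the optimum. With Cheeger's inequality, this gives $O(1/\sqrt{\lambda_r})$ on regular graphs. In polynomial time, Kwok et al. [KLL+13] achieve $O(r/\sqrt{\lambda_r})$ for conductance.

Two papers are closest to our approach.

- Oveis Gharan and Trevisan [OT13] cover most of an SDP solution by $2r$ small balls. They obtain ratio $O(\sqrt{\log r})$ when $\lambda_r\gtrsim\log^{2.5}r\cdot\mathrm{OPT}$. With Cheeger's inequality, this gives $O(\log^{1.25}r/\sqrt{\lambda_r})$ on regular graphs.
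- Manurangsi and Trevisan [MT18] achieve ratio $O(\sqrt c)$ in time $\exp(n/2^c)\,\mathrm{poly}$, extending [ARV09]. They argue that either small balls contain few points or conditioning makes rapid progress. Our seeds follow the same principle, and their sparsest cut bound is our case $r=n-1$, $\lambda=1$.

Neither paper handles exact size constraints.

We also borrow several tools. The reduction from cut decompositions to tree embeddings is Räcke's, and trees with a small core appear in Madry's work [Mad10]. The random partitions and their telescoping analysis come from [CKR04, FRT04]. Our rescaling is a regularized form of Forster's transform [For02], phrased with ridge leverage scores [AM15]. Seed selection by columns comes from [GS11], and tensor embeddings for Unique Games come from [AKK+08, GS11].

### 1.4 Organization

Section 2 gives definitions and states the main technical theorem. Section 3 states the decomposition theorem and derives the algorithms, beginning with Minimum Bisection. Section 4 constructs the decomposition, and Section 5 treats ratio objectives. The technical theorem is proved in Section 6, and the lower bound in Section 7.

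## 2 The Semidefinite Relaxation and Seeded Forests

The graph $G=(V,E)$ has $n$ vertices, no loops and no isolated vertices. Its edge weights $w_e$ are positive integers with sum $W$. We write $d_u$ for the weighted degree, $\mathrm{Vol}(U)=\sum_{u\in U}d_u$, and $\Gamma(U)$ for the weight of edges leaving $U$. The normalized Laplacian is $\mathcal L$.

We may assume $c\le\log_2(2r)$, since this value already gives $t<1$. Linear algebra is done in exact real arithmetic.

**Definition 1** (Labeling problem). Each edge $e=(u,v)$ carries a permutation $\pi_e$ of $[k]$, where $k\ge2$. A labeling is a vector $x\in\{0,1\}^{V\times[k]}$ with $\sum_ax_u(a)=1$ for all $u$. Define the quadratic forms
$$\mathrm{viol}^{\pi}_{uv}(x)=\frac12\sum_a\big(x_u(a)-x_v(\pi a)\big)^2,\qquad \mathrm{viol}_e=\mathrm{viol}^{\pi_e}_{uv},\qquad \mathrm{cost}=\sum_ew_e\,\mathrm{viol}_e .$$

This is the Unique Games objective. With $k=2$, identity permutations give the cut function and transpositions give the uncut weight.

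**Definition 2** (Relaxation). $\mathcal K$ is the set of Gram matrices $X$ of vectors $\{X_{ua}\}$ such that:

1. For each $u$, the vectors $X_{ua}$ are orthogonal and $\sum_a\|X_{ua}\|^2=1$.
2. All inner products are nonnegative.
3. Squared distances obey the triangle inequality.

For a quadratic form $g$, let $g[X]$ be its value when each $x_u(a)x_v(b)$ is replaced by $\langle X_{ua},X_{vb}\rangle$. Every labeling $x$ has $xx^T\in\mathcal K$ and $g[xx^T]=g(x)$.

**Definition 3** (Decomposition). A quadratic form is a *$t$-seeded forest form* if it comes with a set $S$ of at most $t$ vertices and a forest $F$ on $V$ with the following property. Each of its monomials $x_u(a)x_v(b)$ has $u=v$, or $\{u,v\}\in F$, or $\{u,v\}\cap S\neq\emptyset$. The forest need not be a subgraph of $G$.

A *$(t,\alpha)$-decomposition* is a list of such forms $g_j$ such that, for some distribution on $j$, every labeling $x$ satisfies
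$$g_j(x)\ge\mathrm{cost}(x)\ \text{ for all }j,\qquad \mathbb E_j\,g_j(x)\le\alpha\,\mathrm{cost}(x)+\tfrac12 .$$

**Definition 4** (Admissible embedding). Let $\gamma\le1$ be a power of two. Vectors $\{Y_u\}_{u\in V}$ and a metric $\Delta$ on $V$ are *$\gamma$-admissible* if $\|Y_u\|^2\le2$, the Gram matrix of the vectors is $\succeq\gamma I$, and
$$\Delta(u,v)/3\le\|Y_u-Y_v\|^2\le\Delta(u,v).$$
Their *energy* is $\mathcal E=\sum_{uv\in E}w_{uv}\Delta(u,v)$.

Distinct vertices are at distance at least $2\gamma$, so $\mathcal E\ge\gamma\mathrm{Vol}(V)$. Closed balls $B(u,s)$ and Lipschitz constants refer to $\Delta$. For a rooted forest $F$ on $V$, let $\Delta_F$ be its path metric with edge lengths $\Delta$, and let $o(u)$ be the root of the tree containing $u$.

**Theorem 5** (Main technical theorem). *Given a $\gamma$-admissible embedding, one can compute $1$-Lipschitz functions $0<\rho\le\delta$ on $V$ with the following properties.*

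1. *(Seeds.) For any weights $a_u\ge0$, one can find $S\subseteq V$ with $|S|\le t$ and*
$$\sum_ua_u\|Y_u-\widehat Y_u\|^2\le8\sum_ua_u\delta_u,$$
*where $\widehat Y_u=\sum_{p\in S}\beta_{up}Y_p$ is the projection of $Y_u$ onto the span of $\{Y_p\}_{p\in S}$.*
2. *(Small radii.) $\sum_ud_u\rho_u=O(c/\lambda)\,\mathcal E$.*
3. *(Packing.) There is $N\ge2$ with $\ln N=O(c/\lambda)$ such that the following holds for all $u$ and $s\le\delta_u/100$. Any subset of $B(u,\delta_u/100)$ whose members have $\rho_v\le s$ and pairwise distances greater than $3s$ has at most $N$ members.*
4. *(Forest.) One can sample a rooted forest $F$ on $V$ such that, for all $u,v$,*
$$\mathbb E\,\tau(u,v)=O\big(\rho_u+(c/\lambda)\Delta(u,v)\big).$$
*Here $\tau(u,v)=\Delta_F(u,v)$ if $o(u)=o(v)$. Otherwise $\tau(u,v)=\Delta_F(u,o(u))+\Delta_F(v,o(v))+\delta_u+\delta_v$.*

*All computations take time polynomial in the input length and $\log(1/\gamma)$.*

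## 3 Case Study: From a Decomposition to Minimum Bisection

Our structural result is the following. It is proved in Section 4.

**Theorem 6** (Decomposition). *Every labeling problem has a $(t,O(c/\lambda))$-decomposition of polynomial length, which can be found in expected polynomial time. If $k=2$ and every $\pi_e$ is the transposition, this also holds under the alternative hypothesis $\lambda\le\min\{1,2-\lambda_{n-r}\}$.*

**Corollary 7** (Minimum Bisection). *Given an integer $0\le\mu\le n$, one can find in expected time $2^t\,\mathrm{poly}$ a set $U$ with $|U|=\mu$ and $\Gamma(U)\le O(c/\lambda)\min_{|U'|=\mu}\Gamma(U')$.*

*Proof.* Compute a $(t,\alpha)$-decomposition with $\alpha=O(c/\lambda)$. For each $g_j$, try all labelings of its seeds. What remains of $g_j$ is a sum of terms on single vertices and on the edges of a forest.

Minimize this sum subject to $|U|=\mu$ by dynamic programming. For each subtree, store the least value for each label of its top vertex and each number of vertices placed in $U$. Merge the children one at a time, and then merge the trees.

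Return the labeling $x$ of least cost found. If $x^*$ is optimal, then
$$\mathrm{cost}(x)\le\min_jg_j(x^*)\le\alpha\,\mathrm{cost}(x^*)+\tfrac12 .$$
Costs are integers, so $\mathrm{cost}(x)\le(\alpha+1)\,\mathrm{cost}(x^*)$, even when the optimum is zero. □

**Theorem 8** (Main theorem). *Consider a labeling problem with a list of allowed labels at each vertex, and with a constant number of linear constraints whose integer coefficients are given in unary. If it is feasible, one can find in expected time $k^t\,\mathrm{poly}$ a feasible labeling of cost $O(c/\lambda)\,\mathrm{OPT}$.*

*Proof.* Repeat the preceding proof using only allowed labels. In place of the number of vertices in $U$, the dynamic program records the partial sum of each constraint. There are polynomially many tuples of such sums. □

This covers Unique Games, Minimum Uncut, and Small Set Expansion with polynomially bounded weights.

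For Small Set Expansion with arbitrary weights and target volume $\mu$, exclude vertices of degree above $\mu$. In the volume constraint, round degrees down to multiples of $\varepsilon\mu/n$, and require the rounded volume to lie in $[(1-\varepsilon)\mu,\mu]$. The optimum stays feasible, and the output has volume $(1\pm\varepsilon)\mu$. The time is polynomial in $1/\varepsilon$.

## 4 Decompositions for Unique Games Type Problems

We first build one form that is cheap at a given $X\in\mathcal K$. The ellipsoid method then assembles the list.

### 4.1 Embedding an SDP solution

Let $\overline X_{ua}$ be the unit vector along $X_{ua}$, or $0$ if $X_{ua}=0$. Let $\Delta_0(u,v)=\min_\pi\mathrm{viol}^\pi_{uv}[X]$, which is computed by bipartite matching. With $\{e_u\}$ orthonormal, put
$$Y_u=\Big(\sum_aX_{ua}\otimes\overline X_{ua}\otimes\overline X_{ua}\Big)\oplus\sqrt\gamma\,e_u,\qquad\Delta(u,v)=6\Delta_0(u,v)+2\gamma\quad(u\ne v).$$

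**Lemma 9.** *This embedding is $\gamma$-admissible, and $\mathcal E\le6\,\mathrm{cost}[X]+2\gamma W$.*

*Proof.* Composing permutations and using the triangle inequalities shows that $\Delta$ is a metric. We have $\|Y_u\|^2=1+\gamma$, and the second summand makes the Gram matrix $\succeq\gamma I$. The bound on $\mathcal E$ follows from $\Delta_0(u,v)\le\mathrm{viol}_e[X]$.

For $u\ne v$, let $\theta_{ab}=\langle\overline X_{ua},\overline X_{vb}\rangle\ge0$. Then
$$\langle Y_u,Y_v\rangle=\sum_{a,b}\theta_{ab}^2\langle X_{ua},X_{vb}\rangle=\sum_{a,b}\theta_{ab}^3\|X_{ua}\|\|X_{vb}\|.$$
By Bessel's inequality, the matrix $(\theta_{ab}^2)$ has row and column sums at most $1$. It is therefore entrywise at most a convex combination of permutation matrices. Hence
$$\langle Y_u,Y_v\rangle\le\max_\pi\sum_a\langle X_{ua},X_{v,\pi a}\rangle=1-\Delta_0(u,v).$$
For a lower bound, keep only the terms $b=\pi a$ of the best $\pi$. Using $\theta^3\ge3\theta-2$ and $\sum_a\|X_{ua}\|\|X_{v,\pi a}\|\le1$, we get $\langle Y_u,Y_v\rangle\ge1-3\Delta_0(u,v)$.

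Thus $2\Delta_0+2\gamma\le\|Y_u-Y_v\|^2\le6\Delta_0+2\gamma$. □

### 4.2 A cheap form for one solution

**Lemma 10.** *There is $\alpha=O(c/\lambda)$ such that, given $X\in\mathcal K$, one can find in expected polynomial time a $t$-seeded forest form $g$ with $g\ge\mathrm{cost}$ on labelings and $g[X]\le\alpha\,\mathrm{cost}[X]+\frac14$. Its coefficients are bounded by a polynomial in $n,k,W,\alpha$.*

*Proof.* Apply Theorem 5 to the embedding above. By items 2 and 4 and Markov's inequality, an expected constant number of samples yields a forest with
$$\sum_{uv\in E}w_{uv}\tau(u,v)=O(c/\lambda)\,\mathcal E.\tag{1}$$
Call an edge of $G$ *crossing* if its ends lie in different trees. Apply item 1 with $a_u$ equal to the weight of crossing edges at $u$. Writing $\mathrm{res}_u=\|Y_u-\widehat Y_u\|^2$, we obtain
$$\sum_{uv\text{ crossing}}w_{uv}(\mathrm{res}_u+\mathrm{res}_v)\le8\sum_{uv\in E}w_{uv}\tau(u,v).\tag{2}$$

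Define linear functions of the seed labels by
$$\widehat x_u(a)=\sum_{p\in S}\sum_b\beta_{up}\langle\overline X_{pb},\overline X_{ua}\rangle^2\,x_p(b),$$
and let $\widehat X_{ua}$ be the same combination of the vectors $X_{pb}$. Contracting the tensor part of $Y_u-\widehat Y_u$ with $\overline X_{ua}\otimes\overline X_{ua}$ in its last two factors gives $X_{ua}-\widehat X_{ua}$. For fixed $u$, the nonzero tensors $\overline X_{ua}\otimes\overline X_{ua}$ are orthonormal. Therefore
$$\sum_a\|X_{ua}-\widehat X_{ua}\|^2\le\mathrm{res}_u.\tag{3}$$

Give each forest edge a permutation attaining $\Delta_0$, and use its inverse in the opposite direction. For $u,v$ in one tree, let $\mathrm{path}_{uv}$ be the sum of the corresponding violation forms along the path from $u$ to $v$. Let $\omega_{uv}$ be the composition of their permutations. The triangle inequalities give
$$\mathrm{viol}^{\omega_{uv}}_{uv}[X]\le\mathrm{path}_{uv}[X]\le\Delta_F(u,v).\tag{4}$$

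We set $g=\sum_ew_eg_e$. Fix $e=(u,v)$ and write $\pi=\pi_e$.

*Case 1: $e$ is not crossing.* Write $\omega=\omega_{uv}$ and let
$$g_e=\mathrm{path}_{uv}+\sum_{a:\,\omega a\ne\pi a}x_u(a)^2.$$
On labelings $g_e$ is a nonnegative integer, and $g_e=0$ implies that $e$ is satisfied. So $g_e\ge\mathrm{viol}_e$.

If $\omega a\ne\pi a$, then $X_{v,\omega a}\perp X_{v,\pi a}$. The squared distances from a vector to two orthogonal subspaces sum to at least its squared norm. Hence
$$\|X_{ua}\|^2\le\|X_{ua}-X_{v,\omega a}\|^2+\|X_{ua}-X_{v,\pi a}\|^2.$$
Summing and using (4) gives $g_e[X]\le3\tau(u,v)+2\,\mathrm{viol}_e[X]$.

*Case 2: $e$ is crossing.* Write $o=o(u)$ and $o'=o(v)$, and let
$$\begin{aligned}g_e=\mathrm{path}_{uo}+\mathrm{path}_{vo'}+\frac32\sum_a\Big[&\big(x_o(\omega_{uo}a)-\widehat x_u(a)\big)^2+\big(\widehat x_u(a)-\widehat x_v(\pi a)\big)^2\\&+\big(\widehat x_v(\pi a)-x_{o'}(\omega_{vo'}\pi a)\big)^2\Big].\end{aligned}$$
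If a path term is nonzero on a labeling, then $g_e\ge1$. Otherwise $x_o(\omega_{uo}a)=x_u(a)$ and $x_{o'}(\omega_{vo'}\pi a)=x_v(\pi a)$. Cauchy–Schwarz then gives $g_e\ge\mathrm{viol}_e$.

To bound $g_e[X]$, insert $X_{ua}$ into the first square, $X_{v,\pi a}$ into the third, and both into the second. By (3) and (4),
$$g_e[X]=O\big(\tau(u,v)+\mathrm{viol}_e[X]+\mathrm{res}_u+\mathrm{res}_v\big).$$

Every monomial in either case is allowed by Definition 3. Summing over edges with (1), (2) and Lemma 9 gives $g[X]\le\alpha(\mathrm{cost}[X]+\gamma W)$, where $\alpha=O(c/\lambda)$ does not depend on $\gamma$. Take $\gamma$ to be the largest power of two below $1/(4\alpha W)$. Finally, $\gamma\sum_p\beta_{up}^2\le\|\widehat Y_u\|^2\le2$, which bounds the coefficients. □

### 4.3 Assembling the list

*Proof of Theorem 6.* Work in the affine space defined by condition 1 of Definition 2. In this space, $\mathcal K$ has polynomial diameter. It also contains a ball of inverse polynomial radius, centered at the diagonally dominant matrix with diagonal entries $1/k$ and entries $1/(2nk^2)$ between distinct vertices.

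Run the ellipsoid method. At a center outside $\mathcal K$, cut with a violated constraint. At a center $X_j\in\mathcal K$, obtain $g_j$ from Lemma 10 and put $A_j(X)=g_j[X]-\alpha\,\mathrm{cost}[X]$. Keep the half-space $A_j(X)\ge A_j(X_j)$. If $A_j$ is constant, then $g_j$ alone is a decomposition and we stop.

We have $A_j(X_j)\le1/4$. Also $|A_j|\le\Lambda$ on $\mathcal K$, for some $\Lambda\ge1$ polynomial in $n,k,W,\alpha$.

Suppose that some $X^*\in\mathcal K$ has $A_j(X^*)>1/2$ for all $j$ found so far. With $\epsilon=1/(8\Lambda)$, every $A_j$ exceeds $1/4$ on $(1-\epsilon)X^*+\epsilon\mathcal K$. This set therefore lies in the current ellipsoid. Comparing volumes shows that this is impossible after polynomially many steps.

At that point $\max_{X\in\mathcal K}\min_jA_j(X)\le1/2$. The minimax theorem gives a distribution on $j$ with $\mathbb E_jA_j\le1/2$ on all of $\mathcal K$, and in particular on all labelings.

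The statement about transpositions is proved in Section 6.5. □

## 5 Algorithms for Ratio Objectives

Let $\nu$ be the uniform or the degree-proportional probability measure on $V$. The *sparsity* of $U$ is $\Gamma(U)/(\nu(U)\nu(V\setminus U))$. Up to scaling, these are the Uniform Sparsest Cut and Normalized Cut objectives. Up to a further factor of $2$, they are Edge Expansion and Conductance.

**Theorem 11.** *In time $2^t\,\mathrm{poly}$ one can find, with high probability, a cut of sparsity $O(\sqrt{c/\lambda})\,\mathrm{OPT}$.*

We use two known results. First, given a map $f$ from $V$ to a Hilbert space, one can find in randomized polynomial time a cut of sparsity
$$O\Big(\sum_{uv\in E}w_{uv}\|f_u-f_v\|\Big/\sum_{u,v}\nu_u\nu_v\|f_u-f_v\|\Big).\tag{5}$$
This is done by embedding into $\ell_1$ and trying threshold cuts [LLR95]. The second result is the negative type case of a theorem of Chang, Naor and Ren.

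**Theorem 12** ([CNR24, Theorem 1]). *There are absolute constants $\kappa>1$ and $\beta_0>0$ with the following property. Let $\Delta$ be a finite metric whose square root is Euclidean, let $\mu$ be a measure of full support, and let $s'>0$. There is a random nonempty set $\mathcal Z$ such that, whenever $\Delta(u,v)\ge s'$, with probability $\Omega(1)$ we have $v\in\mathcal Z$ and*
$$\Delta(u,\mathcal Z)\ge\beta_0s'\Big/\sqrt{1+\ln\frac{\mu(B(u,\kappa\beta_0s'))}{\mu(B(u,\beta_0s'))}}.$$

*Proof of Theorem 11.* We may assume that $G$ is connected. By trying powers of two, we may assume that we know $\eta\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Let $\gamma$ be the largest power of two below $1/(4W)$.

Let $\mathcal K'$ consist of the Gram matrices $\succeq\gamma I$ of unit vectors $Y_u$ for which $\Delta(u,v)=\|Y_u-Y_v\|^2$ is a metric and
$$\mathcal E\le\eta s,\qquad\text{where } s=\sum_{u,v}\nu_u\nu_v\Delta(u,v).$$

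Let $\mathcal C$ be the convex hull of the matrices $\xi\xi^T$ with $\xi\in\{\pm1\}^V$. It contains every symmetric matrix with unit diagonal and other entries at most $1/n^2$ in absolute value. These matrices are all $\succeq I/2$. The optimal cut has $4\le\mathcal E\le\eta s/2$. Mixing it, with weight $1-2\gamma$, with these matrices gives a box of side $4\gamma/n^2$ inside $\mathcal K'\cap\mathcal C$.

Given a point of $\mathcal K'$, we will either find a cut of sparsity $O(\sqrt{c/\lambda})\,\eta$ or separate the point from $\mathcal C$. The ellipsoid method never cuts the box, so it reaches the first outcome in polynomially many steps.

We begin with the reduction of [LR99]. Suppose some ball $B$ of radius $s/4$ has $\nu(B)\ge1/6$, and let $f_v=\Delta(v,B)$. The triangle inequality gives $s\le s/2+2\sum_v\nu_vf_v$. So the denominator in (5) is at least $s/24$, and we obtain sparsity $O(\eta)$.

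Otherwise, call a pair *far* if its distance exceeds $s/4$. Within any set of measure at least $1/3$, the far pairs have $\nu\times\nu$ measure at least $1/18$.

Apply Theorem 5, and fix the constants
$$\epsilon=10^{-5},\qquad\epsilon''=\min\{1/4,\ \epsilon/(100\kappa\beta_0)\},\qquad\epsilon'=\beta_0\epsilon''/3.$$
The three sets below cover $V$, so one of them has measure at least $1/3$.

*Case 1: $V_1=\{u:\rho_u\ge\epsilon's\}$.* Let $\phi$ be the Gaussian feature map of Section 6.2, which satisfies $\langle\phi(y),\phi(y')\rangle=e^{-\|y-y'\|^2/2}$. Put $f_u=\min\{\rho_u,s\}\,\phi(Y_u/\sqrt s)$. Far pairs in $V_1$ are mapped $\Omega(s)$ apart. Since $\phi$ and $\rho$ are $1$-Lipschitz,
$$\|f_u-f_v\|\le\Delta(u,v)+\sqrt{\rho_u\Delta(u,v)}.$$
By Cauchy–Schwarz and item 2, the numerator in (5) is $O(\sqrt{c/\lambda})\,\mathcal E$. This gives the required cut.

*Case 2: $V_2=\{u:\rho_u<\epsilon's,\ \delta_u>\epsilon s\}$.* Take a maximal subset of $V_2$ with pairwise distances greater than $3\epsilon's$. Let $\mu$ be its counting measure plus mass $1/n$ at every vertex, and let $s'=\epsilon''s$.

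For $u\in V_2$, maximality gives $\mu(B(u,\beta_0s'))\ge1$, and item 3 gives $\mu(B(u,\kappa\beta_0s'))\le N+1$. By Theorem 12, the $1$-Lipschitz map $u\mapsto\Delta(u,\mathcal Z)\in L_2$ sends far pairs in $V_2$ to distance $\Omega(s/\sqrt{c/\lambda})$. Since such a Euclidean map exists, a semidefinite program finds one. Then (5) gives the required cut.

*Case 3: $V_3=\{u:\delta_u\le\epsilon s\}$.* We use minimum cuts in the manner of [AL08]. Let $\nu'$ be $\nu$ restricted to $V_3$, and apply item 1 with weights $\nu'$. Write $\widehat\xi_u=\sum_{p\in S}\beta_{up}\xi_p$ and $A=10^4\eta$.

For each of the at most $2^t$ sign patterns on $S$, one minimum cut computation finds $\xi'\in\{\pm1\}^V$ minimizing
$$\Gamma(\xi')+A\,\nu'\{u:\xi'_u\ne\operatorname{sign}\widehat\xi_u\}.$$
If one of these cuts has sparsity less than $A$, we are done. Otherwise we claim that every $\xi\in\{\pm1\}^V$ satisfies
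$$\Gamma(\xi)+A\sum_u\nu'_u(\xi_u-\widehat\xi_u)^2\ge\frac A{32}\sum_{u,v}\nu'_u\nu'_v(\xi_u-\xi_v)^2.\tag{6}$$

Suppose that $\xi$ violates (6), and let $m$ be the smaller $\nu'$ measure of its two sides. The right side is at most $Am/4$. Also $(\xi_u-\widehat\xi_u)^2\ge1$ whenever $\xi_u\ne\operatorname{sign}\widehat\xi_u$. So for the sign pattern of $\xi$ on $S$, both $\xi$ and the minimizer $\xi'$ have objective value below $Am/4$.

It follows that $\xi$ and $\xi'$ differ on $\nu'$ measure below $m/2$. Both sides of $\xi'$ therefore have $\nu$ measure at least $m/2$, and the product of these measures is at least $m/4$. So $\xi'$ has sparsity less than $A$, a contradiction.

Thus (6) is a linear inequality valid on $\mathcal C$. At our point, its left side is at most $\eta s/4+8A\epsilon s<As/9000$. Its right side is at least $\frac A{32}\cdot\frac1{18}\cdot\frac s4=As/2304$. Hence (6) separates the point from $\mathcal C$. □

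## 6 The Main Technical Theorem and Its Analysis

We now prove Theorem 5. Let $\Pi$ project onto the first $r$ eigenvectors of $\mathcal L$, and set $\ell_u=\Pi_{uu}+1/n$. Then
$$\mathcal L\succeq\lambda(I-\Pi),\qquad|\Pi_{uv}|\le\sqrt{\ell_u\ell_v},\qquad\ell(V)\le2r.$$
We use the parameters
$$C=16(2/\lambda)^c,\qquad L=1+\tfrac13\ln(1/\lambda),\qquad R=10^5c.$$
They satisfy $\ln C\le4cL$ and $e^{3L}=e^3/\lambda$.

### 6.1 Choosing the seeds

**Theorem 13** (Column selection [GS12b]). *Given a matrix and positive integers $p\le p'$, one can find in polynomial time at most $p'$ columns with the following property. The sum of squared distances of all columns from their span is at most $\frac{p'+1}{p'-p+1}$ times the least such sum over subspaces of dimension $p$.*

**Lemma 14** (Rescaling). *One can compute $M\succeq0$, with at most $t/2$ eigenvalues $\ge1$, such that the vectors $Z_u=(I+M)^{-1/2}Y_u$ and $z_u=Z_u/\|Z_u\|$ satisfy $\|Z_u\|^2\ge\gamma/3$ and*
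$$\sum_u\ell_uz_uz_u^T\preceq CI.\tag{7}$$

*Proof.* Let $M=\sum_ub_uY_uY_u^T$, starting from $b_u=\ell_u/C$. While some $u$ has $b_u\|Z_u\|^2<\ell_u/C$, double $b_u$. No $\|Z_v\|$ increases when $M$ grows, so $b_v\|Z_v\|^2\le2\ell_v/C$ holds throughout.

Let $y$ be the component of $Y_u$ orthogonal to all other $Y_v$. Then $\|y\|^2\ge\gamma$, and Cauchy–Schwarz gives
$$\|y\|^4=\langle y,Y_u\rangle^2\le\|Z_u\|^2\,y^T(I+M)y=\|Z_u\|^2\big(\|y\|^2+b_u\|y\|^4\big).$$
So $\|Z_u\|^2\ge1/(\gamma^{-1}+b_u)$. Since $\ell_u/C\le1/2$, we never double a weight $b_u\ge1/\gamma$. The process therefore ends after $O(n\log(nC/\gamma))$ steps, with $\|Z_u\|^2\ge\gamma/3$.

At termination,
$$\sum_u\ell_uz_uz_u^T\preceq C\sum_ub_uZ_uZ_u^T=CM(I+M)^{-1}\preceq CI.$$
Moreover $\mathrm{Tr}\,M(I+M)^{-1}=\sum_ub_u\|Z_u\|^2\le4r/C=t/4$. Each eigenvalue $\ge1$ of $M$ contributes at least $1/2$ to this trace. □

Define the $1$-Lipschitz function
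$$\delta_u=\min_v\big(\|Z_v\|^2+\Delta(u,v)\big).$$
Since $\|Z_u-Z_v\|^2\le\Delta(u,v)$, we have $\delta_u\le\|Z_u\|^2\le2\delta_u$. In particular $\delta_u\le2$. The distance from $Z_u$ to the line through $Z_v$ is at most $\|Z_u-Z_v\|$, so
$$1-\langle z_u,z_v\rangle^2\le\Delta(u,v)/\delta_u.\tag{8}$$
Testing (7) on $z_u$ now gives
$$\ell\big(B(u,\delta_u/2)\big)\le2C.\tag{9}$$

*Proof of item 1.* The eigenvectors of $M$ with eigenvalue $\ge1$ span a space of dimension $p\le t/2$. The squared distance of $Y_u$ from this space is at most $2\|Z_u\|^2\le4\delta_u$. If $p=0$, take $S=\emptyset$. Otherwise apply Theorem 13, with $p'=2p$, to the columns $\sqrt{a_u}\,Y_u$. This loses a factor of at most $2$. □

### 6.2 Bounding the radii by the spectrum

The Gaussian feature map is
$$\phi(y)=e^{-\|y\|^2/2}\bigoplus_{p\ge0}\frac{y^{\otimes p}}{\sqrt{p!}},\qquad\text{so that}\qquad\langle\phi(y),\phi(y')\rangle=e^{-\|y-y'\|^2/2}.$$
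For $\sigma>0$, define unit vectors $\Phi^\sigma_u=z_u\otimes\phi(Y_u/\sqrt\sigma)$.

**Definition 15** (Heavy and light vertices). Let
$$h_\sigma(u)=\min_\Psi\Big(\|\Psi-\Phi_u^\sigma\|^2+\sum_v\ell_v\langle\Psi,\Phi_v^\sigma\rangle^2\Big).$$
The vertex $u$ is *$\sigma$-heavy* if $h_\sigma(u)>1/25$, and *$\sigma$-light* otherwise.

The minimizer is $\Psi_u=\big(I+\sum_v\ell_v\Phi^\sigma_v(\Phi^\sigma_v)^T\big)^{-1}\Phi^\sigma_u$. It has norm at most $1$ and lies in the span of the $\Phi_v^\sigma$. So $h_\sigma$ depends only on their $n\times n$ Gram matrix, and can be computed from it.

**Observation 16.** *$h_\sigma(u)$ is nondecreasing in $\sigma$.*

*Proof.* For $\sigma'<\sigma$, let $\chi_v=\phi\big(Y_v\sqrt{1/\sigma'-1/\sigma}\big)$. The vectors $\Phi^\sigma_v\otimes\chi_v$ have the same Gram matrix as the $\Phi_v^{\sigma'}$. For this family, the candidate $\Psi_u\otimes\chi_u$ has value at most $h_\sigma(u)$. □

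Define
$$\rho_u=\min\Big(\{\delta_u\}\cup\big\{R\sigma+\Delta(u,v):\ \sigma\in\{\gamma,2\gamma,4\gamma,\dots,1\},\ v\text{ is }\sigma\text{-heavy}\big\}\Big).$$
This function is $1$-Lipschitz and satisfies $\gamma/3\le\rho_u\le\delta_u$.

**Lemma 17** (Light sets expand). *If every $u\in U$ is $\sigma$-light and has $\delta_u\ge\sigma$, then*
$$\frac\lambda2\mathrm{Vol}(U)\le\Gamma(U)+\frac4\sigma\sum_{uv\in E,\ u,v\in U}w_{uv}\Delta(u,v).$$

*Proof.* Drop the superscript $\sigma$. Define three vector-valued functions, zero outside $U$, by
$$H_u=\sqrt{d_u}\,\Phi_u\otimes\Phi_u,\qquad H'_u=\sqrt{d_u}\,\Psi_u\otimes\Phi_u,\qquad H''_u=\sqrt{d_u}\,\Phi_u\otimes\Psi_u.$$
The matrices $\Pi$ and $\mathcal L$ act on the vertex index. We have $\|H\|^2=\mathrm{Vol}(U)$ and $\|H'\|\le\|H\|$. By lightness, $H'$ and $H''$ are within $\|H\|/5$ of $H$.

Using $|\Pi_{uv}|\le\sqrt{\ell_u\ell_v}$, the AM–GM inequality, and lightness again,
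$$\begin{aligned}\langle H',\Pi H''\rangle&=\sum_{u,v\in U}\Pi_{uv}\sqrt{d_ud_v}\,\langle\Psi_u,\Phi_v\rangle\langle\Phi_u,\Psi_v\rangle\\&\le\sum_{u\in U}d_u\sum_v\ell_v\langle\Psi_u,\Phi_v\rangle^2\le\frac{\|H\|^2}{25}.\end{aligned}$$
Hence $\langle H,\Pi H\rangle\le(\frac1{25}+\frac25)\|H\|^2\le\frac12\|H\|^2$. It follows that $\langle H,\mathcal LH\rangle\ge\frac\lambda2\mathrm{Vol}(U)$.

On the other hand,
$$\langle H,\mathcal LH\rangle=\Gamma(U)+\sum_{uv\in E,\ u,v\in U}2w_{uv}\big(1-\langle\Phi_u,\Phi_v\rangle^2\big).$$
By (8), for $u,v\in U$,
$$1-\langle\Phi_u,\Phi_v\rangle^2\le\Delta(u,v)/\delta_u+\Delta(u,v)/\sigma\le2\Delta(u,v)/\sigma.\qquad\square$$

*Proof of item 2.* Let $U_s=\{u:s\le\rho_u<2s\}$. This set is empty for $s>2$.

For $2R\gamma\le s\le2$, let $\sigma$ be the power of two in $[s/(2R),s/R)$. It lies in $[\gamma,1]$. Every $u\in U_s$ is $\sigma$-light, since otherwise $\rho_u\le R\sigma<s$. Also $\delta_u\ge\rho_u\ge\sigma$. So Lemma 17 gives
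$$\frac\lambda2\mathrm{Vol}(U_s)\le\Gamma(U_s)+\frac{8R}s\sum_{uv\in E,\ u,v\in U_s}w_{uv}\Delta(u,v).$$

We integrate over $s$. A vertex $u$ lies in $U_s$ exactly for $s\in(\rho_u/2,\rho_u]$, and $ds/s$ integrates to $\ln2$ over this interval. An edge $uv$ leaves $U_s$ for a set of values $s$ of length at most $\frac32|\rho_u-\rho_v|\le\frac32\Delta(u,v)$. For $s<2R\gamma$ we use the bound $\mathrm{Vol}(U_s)\le\mathrm{Vol}(V)$. Thus
$$\frac12\sum_ud_u\rho_u=\int_0^\infty\mathrm{Vol}(U_s)\,ds\le2R\gamma\mathrm{Vol}(V)+\frac2\lambda\Big(\frac32+8R\ln2\Big)\mathcal E=O(c/\lambda)\,\mathcal E.\qquad\square$$

### 6.3 The geometry of heavy vertices

**Lemma 18.** *If $\rho_u<\delta_u$, then $\ell(B(u,L\rho_u))\ge1/50$.*

*Proof.* Write $\rho_u=R\sigma+\Delta(u,v)$, where $v$ is $\sigma$-heavy. Taking $\Psi=\Phi^\sigma_v$ in Definition 15 gives
$$\sum_p\ell_p\langle z_v,z_p\rangle^2e^{-\|Y_v-Y_p\|^2/\sigma}>1/25.$$
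We have $LR\sigma\ge3\sigma\ln(50C)$. So by (7), vertices outside $B(v,LR\sigma)$ contribute at most $1/50$. This ball therefore has mass at least $1/50$, and it is contained in $B(u,L\rho_u)$. □

Lemma 18 controls scales down to $L\rho_u$. To reach $\rho_u$, we need the next lemma. It says that a small subspace cannot correlate with the features of many separated points, even when their squared separation is smaller than the logarithm of the dimension by a factor $L$.

**Lemma 19** (Packing). *Let $q\ge2$ be an integer and let $a_0\ge\max\{6400,\ 2(\ln q)/L\}$. Let $P$ be the orthogonal projection onto a subspace of $\operatorname{span}\{\phi(y)\}_y$ of dimension less than $q/800$. Suppose that a finite set $A$ has pairwise squared distances greater than $4a_0$, and that $\|P\phi(y)\|\ge1/10$ for all $y\in A$. Then $\ln|A|=O(Le^{2L}\ln q)$.*

*Proof.* We use the following fact twice.

> $(*)$ There are no $q$ vectors $\psi_i$ with $\|\psi_i\|\le1$, $\|P\psi_i\|\ge1/20$, and $|\langle\psi_i,\psi_j\rangle|\le1/q$ for $i\ne j$.

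Indeed, their Gram matrix would have norm at most $2$. This would give $q/400\le\sum_i\|P\psi_i\|^2\le2\operatorname{rank}P<q/400$.

Let $f(a)$ be the largest number of points of $A$ in a closed Euclidean ball of squared radius $a$, with any center. Then $f(a_0)\le1$. By $(*)$, a maximal subset of $A$ with pairwise squared distances above $2\ln q$ has fewer than $q$ points. Hence $|A|\le qf(La_0)$.

Put $\eta=e^{-L}/2$. We claim that
$$f(a)\le2q\,f\big((1-\eta^2)a\big)\qquad\text{for all }a\ge a_0.\tag{10}$$
Applying (10) at most $\lceil\eta^{-2}\ln L\rceil$ times then proves the lemma.

Suppose that (10) fails, and take a ball attaining $f(a)$. Translation preserves inner products of features, so it induces an isometry of their span. We may therefore center the ball at $0$.

For a unit vector $e$, the cap $\{y:\|y\|^2\le a,\ \langle y,e\rangle\ge\eta\sqrt a\}$ lies in the ball of squared radius $(1-\eta^2)a$ around $\eta\sqrt a\,e$.

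Among the points of $A$ in our ball, discard those with $\|y\|^2\le(1-\eta^2)a$. Then repeatedly choose a remaining point $y_i$, and discard the two caps in directions $\pm y_i$. After fewer than $q$ choices, we have discarded at most $2q-1$ sets, each with at most $f((1-\eta^2)a)$ points. So we obtain $y_1,\dots,y_q$.

These points satisfy $3a/4\le\|y_i\|^2\le a$. The cosine between any two has absolute value at most $2\eta=e^{-L}$.

Let $\psi_i$ be the part of $\phi(y_i)$ in tensor degrees $p\ge a/2$. The squared norms of the components of $\phi(y_i)$ form a Poisson distribution with mean $\|y_i\|^2$. Chebyshev's inequality gives
$$\|\phi(y_i)-\psi_i\|^2\le16/a\le1/400,$$
so $\|P\psi_i\|\ge1/20$.

In degree $p$, the components of $\psi_i$ and $\psi_j$ have cosine at most $e^{-Lp}$ in absolute value. By Cauchy–Schwarz, $|\langle\psi_i,\psi_j\rangle|\le e^{-La/2}\le1/q$. This contradicts $(*)$. □

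*Proof of item 3.* Put $\sigma=s/R$ and $y_p=Y_p/\sqrt\sigma$.

Each member $v$ of the given set has $\rho_v\le s<\delta_v$. By the definition of $\rho$ and Observation 16, there is a $\sigma$-heavy vertex $v'$ with $\Delta(v,v')\le s$. These vertices lie in $B(u,\delta_u/50)$ and have pairwise distances greater than $s$. So the points $y_{v'}$ have pairwise squared distances greater than $R/3$.

Consider the operator
$$T=\sum_p\ell_p\langle z_u,z_p\rangle^2\,\phi(y_p)\phi(y_p)^T.$$
By (7), its trace is at most $C$. The projection $P$ onto its eigenvectors with eigenvalue at least $1/100$ therefore has rank at most $100C$.

We claim that $\|P\phi(y_{v'})\|\ge1/10$ for each $v'$. Otherwise, take
$$\Psi=\langle z_u,z_{v'}\rangle\,z_u\otimes(I-P)\phi(y_{v'}).$$
By (8),
$$\|\Psi-\Phi^\sigma_{v'}\|^2=1-\langle z_u,z_{v'}\rangle^2\big(1-\|P\phi(y_{v'})\|^2\big)\le\tfrac1{50}+\tfrac1{100}.$$
Also $\sum_p\ell_p\langle\Psi,\Phi^\sigma_p\rangle^2\le\|(I-P)T(I-P)\|\le\frac1{100}$. So $h_\sigma(v')\le1/25$, which contradicts heaviness.

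Apply Lemma 19 with $q=\lfloor80000C\rfloor+1$ and $a_0=6400c$. Its hypotheses hold because $\ln q\le16cL$ and $R/3>4a_0$. We obtain a bound $N$ with $\ln N=O(cL^2e^{2L})$. In particular,
$$L\ln N=O(ce^{3L})=O(c/\lambda).\tag{11}$$
This proves item 3. □

### 6.4 Sampling the forest

The next lemma is a weighted form of the partitions in [CKR04, FRT04].

**Lemma 20.** *Let $\mu$ be a measure on a finite metric space that gives positive mass to every ball of radius $s/8$. One can sample a partition into parts of diameter at most $s$ that separates each pair with $\Delta(u,v)\le s/8$ with probability at most*
$$\frac{8\Delta(u,v)}s\ln\frac{\mu(B(u,s))}{\mu(B(u,s/8))}.$$

*Proof.* Choose $a$ uniformly in $[s/4,s/2]$. Give each point $p$ an independent exponential clock of rate $\mu(p)$. Assign $u$ to the point of $B(u,a)$ whose clock rings first.

Write $\Delta=\Delta(u,v)$ and $m(a)=\ln\mu(B(u,a))$. The pair stays together if the first clock in $B(u,a+\Delta)$ belongs to $B(u,a-\Delta)$. So, given $a$, it is separated with probability at most $m(a+\Delta)-m(a-\Delta)$. Since $m$ is nondecreasing, the average over $a$ is at most $\frac4s\cdot2\Delta\,(m(s)-m(s/8))$. □

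*Proof of item 4.* Choose $\theta$ uniformly in $[0,1)$. Put
$$i_u=\lfloor\log_2(\delta_u/4)+\theta\rfloor,\qquad j_u=\lfloor\log_2(16L\rho_u)+\theta\rfloor,\qquad s_j=2^j/(8L).$$
Then $\delta_u/8<2^{i_u}<\delta_u/2$ and $\rho_u<s_{j_u}<4\rho_u$.

Sample two families of partitions using Lemma 20.

- $\mathcal P_i$ partitions $V$ at scale $2^i$, using the measure $\ell$.
- $\mathcal Q_j$ partitions $\{v:j_v=j\}$ at scale $24s_j$. It uses the counting measure on a maximal subset with pairwise distances greater than $3s_j$.

Regard parts of different partitions as different letters, and give $u$ the word
$$\mathcal P_{i_u}(u),\ \mathcal P_{i_u-1}(u),\ \dots,\ \mathcal P_{j_u}(u),\ \mathcal Q_{j_u}(u),\ u.$$
If $i_u<j_u$, the word starts at its $\mathcal Q$ letter.

Fix an order on $V$. The *leader* of a nonempty prefix is the first vertex whose word has that prefix. For each prefix of length at least two, join its leader to the leader of the prefix one letter shorter, if the two differ. Each vertex gets at most one parent, which precedes it in the order. So we obtain a rooted forest $F$, with one tree for each first letter.

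Summing diameters along a word gives two bounds on forest distances from $u$:

- The leader of its prefix ending in the $\mathcal Q$ letter is at distance at most $24s_{j_u}\le96\rho_u$.
- The leader of its prefix ending in $\mathcal P_i(u)$ is at distance at most $24s_{j_u}+2^{i+1}\le5\cdot2^i$.

In particular, $\tau(u,v)=O(\delta_u+\delta_v)$ always holds.

Fix $u,v$ and write $\Delta=\Delta(u,v)$. If $\rho_u>\delta_u/10^4$, the last bound is already $O(\rho_u+\Delta)$. So assume $\rho_u\le\delta_u/10^4$. We claim that, up to a constant factor, $\tau(u,v)$ is at most
$$\begin{aligned}\rho_u&+(\delta_u+\delta_v)\mathbf 1[i_u\ne i_v]+L(\rho_u+\rho_v)\mathbf 1[j_u\ne j_v]\\&+L\rho_u\mathbf 1[j_u=j_v,\ \mathcal Q_{j_u}\text{ separates }u,v]+\sum_{i=j_u}^{i_u}2^i\,\mathbf 1[\mathcal P_i\text{ separates }u,v].\end{aligned}\tag{12}$$

This is clear if $i_u\ne i_v$. If no indicator is $1$, the words agree through the $\mathcal Q$ letter, and $\tau(u,v)=O(\rho_u)$.

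In the remaining case, let $i^*$ be the largest of $j_u$, $j_v$, and the indices that contribute to the sum. Then (12) is $\Omega(2^{i^*})$. If $i^*\ge i_u$, we have $\delta_u+\delta_v=O(2^{i^*})$. Otherwise the words agree through their $\mathcal P_{i^*+1}$ letter. Either way $\tau(u,v)=O(2^{i^*})$, which proves the claim.

It remains to bound the expectation of (12).

*The second and third terms.* For positive $a,b$, we have $(a+b)\min\{1,|\log_2(a/b)|\}=O(|a-b|)$. Since $\delta$ and $\rho$ are $1$-Lipschitz, these terms have expectations $O(\Delta)$ and $O(L\Delta)$.

*The fourth term.* Condition on $\theta$, and suppose $j_u=j_v=j$. If $\Delta>3s_j$, the term is at most $L\Delta$. Otherwise we use Lemma 20. Since $24s_j\le\delta_u/100$, item 3 bounds the ratio of measures by $N$. The expectation is at most
$$L\rho_u\,\frac{\Delta}{3s_j}\ln N\le L\Delta\ln N.$$

*The sum.* Again condition on $\theta$. Indices with $2^i<8\Delta$ contribute at most $16\Delta$. By Lemma 20, the others contribute at most
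$$8\Delta\sum_{i=j_u}^{i_u}\ln\frac{\ell(B(u,2^i))}{\ell(B(u,2^{i-3}))}$$
in expectation. All radii here lie between $L\rho_u$ and $\delta_u/2$. By Lemma 18 and (9), the masses lie between $1/50$ and $2C$. So this expression telescopes to at most $24\Delta\ln(100C)=O(cL\Delta)$.

By (11) and $L=O(1/\lambda)$, the total is $O(\rho_u+(c/\lambda)\Delta)$. □

This completes the proof of Theorem 5.

### 6.5 The other end of the spectrum

We finish the proof of Theorem 6. Suppose that $k=2$, all constraints are transpositions, and $\lambda\le\min\{1,2-\lambda_{n-r}\}$. Define $\Pi$ from $2I-\mathcal L$ in place of $\mathcal L$. The spectrum enters only through Lemma 17, which we modify as follows.

The vector $\zeta_u=X_{u1}-X_{u2}$ has unit norm, and $\|\zeta_u+\zeta_v\|^2\le4\,\mathrm{viol}_e[X]$ for each edge $e=(u,v)$. Tensor each of $H_u,H'_u,H''_u$ with $\zeta_u$. The bound on $\langle H,\Pi H\rangle$ still holds, since $|\langle\zeta_u,\zeta_v\rangle|\le1$.

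In $\langle H,(2I-\mathcal L)H\rangle$, an edge inside $U$ now contributes its weight times
$$2+2\langle\Phi_u,\Phi_v\rangle^2\langle\zeta_u,\zeta_v\rangle\le2\big(1-\langle\Phi_u,\Phi_v\rangle^2\big)+4\,\mathrm{viol}_e[X].$$
So Lemma 17 holds with an extra $4\,\mathrm{cost}[X]$ on the right. Integrating over $s\le2$ adds $O(\mathrm{cost}[X]/\lambda)$ to item 2, and hence to (1). The bound in Lemma 10 absorbs this term. □

## 7 Optimality of the Decomposition

**Theorem 21.** *For all $0<\lambda\le1$ and $c\ge1$, there are arbitrarily large $r$ and graphs with $\lambda_{r+1}\ge\lambda$ for which every $((\lambda/2)^cr,\alpha)$-decomposition of the cut function has $\alpha=\Omega(c/\lambda)$.*

*Proof.* Let $b=\max\{1,\lfloor c/3\rfloor\}$ and $D=\lfloor2b/\lambda\rfloor\ge c/(6\lambda)$. Take $m$ disjoint copies of the $D$-dimensional hypercube. Let $r\ge m$ be the number of eigenvalues below $\lambda$.

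Each cube has eigenvalue $2i/D$ with multiplicity $\binom Di$, and $2i/D<\lambda$ forces $i<b$. If $b=1$, then $r=m$. If $b\ge2$, then $r\le m(eD/b)^b\le m(2/\lambda)^{2.5b}$ and $c\ge2.5b+1$. In both cases $(\lambda/2)^cr\le m/2$.

We show that $\alpha=\Omega(D)$. Every decomposition has $\alpha\ge1/2$, so we may assume that $D$ is large.

Draw $g$ from the decomposition. Some fixed cube $Q$ contains no seed with probability at least $1/2$. For $U\subseteq Q$, let $h(U)=g(U)+g(Q\setminus U)$, where a set stands for the labeling that gives label $1$ exactly to that set. Then
$$h(U)\ge2\Gamma(U),\qquad\mathbb E\,h(U)\le2\alpha\Gamma(U)+1.$$
By Markov's inequality, with probability at least $1/4$ the cube $Q$ has no seed and $h(\emptyset)\le4$. Suppose that this happens.

Write $g$ in $\pm1$ variables on $Q$. Its linear terms cancel in $h$, and its quadratic terms lie on a forest. Extend this forest to a tree $T$ on $Q$. Then
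$$h(U)=h(\emptyset)+\sum_{f\in T}\beta_f\,\mathbf 1[U\text{ cuts }f]$$
for some real numbers $\beta_f$. If $U_f$ is a component of $T-f$, then $\Gamma(U_f)\ge D\ge4$. So $\beta_f\ge2\Gamma(U_f)-4\ge\Gamma(U_f)$.

Give each tree edge its Hamming length $|f|$, and let $\mathrm{dist}_T$ be the resulting path metric. Summing over the $D$ coordinate cuts $U_i$ gives
$$\sum_ih(U_i)\ge\sum_{f\in T}\Gamma(U_f)\,|f|=\sum_{uv\in E(Q)}\mathrm{dist}_T(u,v).\tag{13}$$

Root $T$, and repeatedly delete a lowest vertex whose remaining subtree has more than $2^{0.9D}$ vertices. This deletes a set $J$ of at most $2^{0.1D}$ vertices, and leaves components of size at most $2^{0.9D}$. Partition $Q$ into these components and the singletons of $J$.

The edge isoperimetric inequality for the cube states that $\Gamma(U)\ge|U|\log_2(2^D/|U|)$. So at least $D2^D/20$ cube edges join different parts. The tree path of each such edge meets $J$.

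A Hamming ball of radius $D/10$ has at most $2^{0.47D}$ points. So only $2^{0.57D}$ vertices lie within distance $D/10$ of $J$. For large $D$, at least half of the edges just counted therefore have $\mathrm{dist}_T\ge D/10$.

Thus (13) is $\Omega(D^22^D)$ with probability at least $1/4$. On the other hand, $h\ge0$ always, and $\mathbb E\sum_ih(U_i)\le D(\alpha2^D+1)$. Hence $\alpha=\Omega(D)$. □

## References

[AHRS25] P. Anderson, S. B. Hopkins, A. Rajaraman, D. Steurer. Faster MAX-CUT on bounded threshold rank graphs. arXiv:2511.11499.

[AKK+08] S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, N. Vishnoi. Unique games on expanding constraint graphs are easy. STOC 2008.

[AL08] R. Andersen, K. Lang. An algorithm for improving graph partitions. SODA 2008.

[AM15] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS 2015.

[ARV09] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. J. ACM, 2009.

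[BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

[CKR04] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SIAM J. Comput., 2004.

[CNR24] A. Chang, A. Naor, K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931. Extended abstract in STOC 2025.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.

[FRT04] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. JCSS, 2004.

[GS11] V. Guruswami, A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746.

[GS12a] V. Guruswami, A. K. Sinop. Faster SDP hierarchy solvers for local rounding algorithms. FOCS 2012.

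[GS12b] V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA 2012.

[GS13] V. Guruswami, A. K. Sinop. Approximating non-uniform sparsest cut via generalized spectra. SODA 2013.

[GT06] A. Gupta, K. Talwar. Approximating unique games. SODA 2006.

[KLL+13] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. STOC 2013.

[LLR95] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica, 1995.

[LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.

[Mad10] A. Madry. Fast approximation algorithms for cut-based problems in undirected graphs. FOCS 2010.

[MT18] P. Manurangsi, L. Trevisan. Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems. arXiv:1807.09898.

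[OT13] S. Oveis Gharan, L. Trevisan. Improved ARV rounding in small-set expanders and graphs of bounded threshold rank. arXiv:1304.2060.

[Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
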